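# Sharp Convergence-Rate Limits for Multivariable Extremum Seeking Control under Gradient Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast filter-free gradient-based extremum seeking control (ESC) can converge when its update is saturated. The setting is the loop of Silva et al., with a constant gain matrix, commensurate sinusoidal dithers, and a strictly convex quadratic map with $n$ inputs and minimum $Q^*\ge0$. Let $a$ be the dither amplitude, let the frequencies be at least of order $1/a$, and let $R\gg a$ be the initial error. For every gain and all frequency ratios, halving the error with bounded overshoot takes, in the worst direction, a time at least of order $((Q^*+R^2)/a)^{\nu_n}$, where
$$\nu_1=3,\qquad \nu_2=\tfrac32,\qquad \nu_n=1+\frac1{2n-4}\quad(n\ge3).$$
Outside a small residual set, this exponent is attained in every dimension, robustly over any polytope of positive definite Hessians. For $n\ge3$, the gain constructed has rank two. Diagonal and generic gains cannot beat the exponent $3$. For $n\ge4$ and small polytopes, some gains satisfying the linear matrix inequalities (LMIs) of Silva et al. reach $1+\mathcal O(1/n)$. No gain achieves the amplitude-independent decay rate predicted by their average model. All estimates concern the actual time-varying loop.

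*Keywords:* Extremum seeking control; Gradient saturation; Fundamental limitations; Multivariable systems.

## 1. Introduction

Extremum seeking control (ESC) optimizes an unknown map by perturbing its input and correlating the measured output with the perturbation. Its stability theory rests on averaging [3], which also describes how the convergence rate of multivariable schemes depends on the Hessian [4].

Limits on the input and on its rate of change have been treated in several ways. In [5], input constraints are handled by penalty functions. In [7], the update rate is bounded by placing the output in the phase of a sinusoid, a design related to the Lie-bracket approach of [6]. A Newton-based version with local exponential rates appears in [8]. Silva et al. [1,2] instead keep the classical loop and saturate the signal entering the integrator. They design a full gain matrix $K$ through LMIs, using an average model equivalent to
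$$\dot{\tilde\theta}_{\rm av}=\mathrm{sat}(KH\tilde\theta_{\rm av}).\tag{1}$$
The proof of [1, Theorem 2] then arrives at
$$\|\theta(t)-\theta^*\|\le\kappa e^{-\eta t}\|\theta(0)-\theta^*\|+\mathcal O(a+1/\omega),\tag{2}$$
where $\kappa$ and $\eta$ depend neither on the dither amplitude $a$ nor on the optimal value $Q^*$.

Model (1) moves the mean inside the saturation, although the saturated signal contains an oscillation of size $y/a$. Such exchanges are known to matter. For a single sinusoid, the effect can be read from the describing function of the saturation [9], which already suggests the exponent $\nu_1=3$. In adaptive filtering, clipping the regressor changes the conditions for stability [10]. To our knowledge, however, neither the best rate of the multivariable loop nor the benefit of non-diagonal gains in it has been determined.

This paper settles both questions, up to constant factors, for nonnegative strictly convex quadratic maps. Theorem 1 shows that every design has $\eta=\mathcal O((a/(Q^*+R^2))^{\nu_n})$ from distance $R$, so (2) fails for every gain. Theorem 2 attains this order. As $R\to\infty$, the best possible time to halve the error therefore grows as $R^3$ for $n=2$ and as $R^{2+1/(n-2)}$ for $n\ge3$. Diagonal gains need at least order $R^6$. Theorem 3 shows that, for large $n$ and small Hessian uncertainty, most of this improvement is available within the LMI conditions of [1].

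The mechanism is that a deeply saturated channel responds to the map only near the zeros of its demodulation signal. A non-diagonal gain can give these zeros high multiplicity, up to an arithmetic obstruction proved in Appendix A.

**Notation.** $K_{(\ell)}$ is the $\ell$-th row of $K$, $e_\ell$ is the $\ell$-th coordinate vector, and $\mathbf 1$ is the vector of ones. Norms are Euclidean. Positive constants $c,C,C_i$, and those in $\mathcal O(\cdot)$, may depend on the data $K,A,m_j,\bar u_\ell,\mathcal H,\omega_0$ introduced below. They never depend on $a$, $\omega$, $Q^*$, the choice of $H\in\mathcal H$, or the initial condition.

## 2. Extremum Seeking Control under Gradient Saturation

Consider the loop of [1, Section 3]:
$$y=Q(\theta)=Q^*+\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),\qquad \theta=\hat\theta+S(t),\qquad \dot{\hat\theta}=\mathrm{sat}(KM(t)y).\tag{3}$$
The saturation clips the $\ell$-th component at $\pm\bar u_\ell$, and $K\in\mathbb R^{n\times n}$ is arbitrary.

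**Assumption 1.** $Q^*\ge0$, and $H$ belongs to a polytope $\mathcal H$ of symmetric positive definite matrices.

### 2.1 Probing and Demodulation Signals

Let $s(\tau)=[\sin m_1\tau\ \cdots\ \sin m_n\tau]^\top$, let $A$ be an invertible diagonal matrix of relative amplitudes, and set
$$S(t)=aA\,s(\omega t),\qquad M(t)=\frac2aA^{-1}s(\omega t).$$

**Assumption 2.** The $m_j$ are distinct positive integers with greatest common divisor one. Moreover, $0<a\le1$ and $a\omega\ge\omega_0$, where $\omega_0>0$ is arbitrary but fixed.

Every dither allowed in [1] has this form. That work also excludes nontrivial relations of the types
$$2m_i=m_j+m_k,\qquad m_i=m_j+2m_k,\qquad m_i=m_k\pm m_l.\tag{4}$$
Our lower bound does not need this restriction, and our optimal design respects it.

### 2.2 Rescaling of Time

Let $\tilde\theta=\hat\theta-\theta^*$ and $x(\tau)=\tilde\theta(\tau/\omega)$. With $\sigma$ denoting the unit saturation, (3) becomes
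$$x_\ell'=\frac{\bar u_\ell}{\omega}\,\sigma\!\Big(\frac{p_\ell(\tau)\,y}{a}\Big),\qquad p_\ell(\tau)=\frac2{\bar u_\ell}K_{(\ell)}A^{-1}s(\tau).\tag{5}$$
We call $p_1,\dots,p_n$ the *rows*. Any $n$ linear combinations of the $\sin m_j\tau$ are the rows of some gain. Assumption 2 gives
$$\|x'\|\le Ca.\tag{6}$$

Let $p\not\equiv0$ be a row with a zero $\zeta\in[0,\pi]$ of order $d$, so that $p(\tau)=\gamma(\tau-\zeta)^d+\cdots$ with $\gamma\ne0$. The endpoints $0$ and $\pi$ are always zeros of odd order. An interior zero of odd order is called a *crossing*. The *index* of $\zeta$ is
$$\beta(\zeta)=1/d\quad(d\text{ even}),\qquad \beta(\zeta)=2/d\quad(d\text{ odd}).$$
If $\zeta$ is not a crossing, its *drift vector* is
$$b(\zeta)=\frac{2\,\mathrm{sgn}\,\gamma}{(d+1)|\gamma|^{1/d}}\,s(\zeta)\quad(d\text{ even}),\qquad b(\zeta)=\frac{\mathrm{sgn}\,\gamma}{(d+2)|\gamma|^{2/d}}\,s'(\zeta)\quad(\zeta=0,\pi).$$
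Replacing $p$ by $\lambda p$ multiplies $b(\zeta)$ by
$$\mathrm{sgn}(\lambda)\,|\lambda|^{-\beta(\zeta)}.\tag{7}$$

### 2.3 Displacement over One Period

For a solution of (5), define
$$\Delta=x(2\pi)-x(0),\qquad \bar x(\tau)=\tfrac12\big(x(\tau)+x(2\pi-\tau)\big),$$
$$r=\|x(0)\|,\qquad Y=Q(\theta^*+x(0)),\qquad \varepsilon=a/Y,\qquad \vartheta=\varepsilon r.$$
Since $Y\ge cr^2$ and $a\le1$,
$$\vartheta\le Ca/r,\qquad \vartheta\le C\sqrt\varepsilon.\tag{8}$$

**Lemma 1.** *Under Assumptions 1 and 2, there are $C_0>0$ and $\varepsilon_0\in(0,1)$ such that the following hold whenever $r\ge C_0a$.*

*(i) $\|\Delta\|\le C\varepsilon r/\omega$. Here $C$ and $C_0$ are independent of $K$.*

*(ii) Let $D$ be the largest order of a zero of a nonzero row. If $\varepsilon\le\varepsilon_0$ and $p_\ell\not\equiv0$, then*
$$\Delta_\ell=\frac{2\bar u_\ell}{\omega}\Big[\sum_\zeta\varepsilon^{1+\beta(\zeta)}\Gamma(\zeta)+\mathcal O\big(\vartheta\varepsilon^{1+2/D}r\big)\Big],\tag{9}$$
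*where the sum runs over the zeros of $p_\ell$ in $[0,\pi]$ and $\Gamma(\zeta)=\mathcal O(r)$. If $\zeta$ has order $d$ and is not a crossing, then*
$$\Gamma(\zeta)=b(\zeta)^\top AH\bar x(\zeta)+\mathcal O\big((\varepsilon^{1/d}+\vartheta)r\big).\tag{10}$$

**Proof.** For $\tau\in[0,\pi]$, put
$$x^+(\tau)=x(\tau),\qquad x^-(\tau)=x(2\pi-\tau),\qquad y^\pm=Q(\theta^*+x^\pm\pm aAs).$$
Because $s$, $p_\ell$ and $\sigma$ are odd, $(x_\ell^\pm)'=(\bar u_\ell/\omega)\,\sigma(p_\ell y^\pm/a)$. The difference $\delta=x^+-x^-$ satisfies $\delta(\pi)=0$ and $\Delta=\int_0^\pi\delta'\,d\tau$. Since $Q$ is quadratic,
$$y^+-y^-=(2aAs+\delta)^\top H\bar x.$$

For $\lambda\in[0,1]$, let $\rho_\lambda=(\lambda y^++(1-\lambda)y^-)/Y$. By (6), $|\rho_\lambda-1|+|\rho_\lambda'|\le C\vartheta$. By (8), this is at most $1/2$ when $C_0$ is large. Integrating $\sigma'$ between the two arguments gives the exact identity
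$$\delta_\ell'=\frac{\bar u_\ell}{\omega}\,w_\ell\,\Big(2As+\frac\delta a\Big)^{\!\top}H\bar x,\qquad w_\ell=p_\ell\int_0^1 1_{\{|p_\ell|\rho_\lambda<\varepsilon\}}\,d\lambda.\tag{11}$$
We have $|w_\ell|\le2\varepsilon$, $\|\delta\|\le Ca$ and $\|\bar x\|\le Cr$, with constants independent of $K$. This proves (i).

For (ii), each $w_\ell$ vanishes outside a set of measure $\mathcal O(\varepsilon^{1/D})$, so $\int|w_\ell|=\mathcal O(\varepsilon^{1+1/D})$. Integrating (11) and using $1/\omega\le Ca$ gives $\|\delta\|/a=\mathcal O(\vartheta\varepsilon^{1/D})$. The term $\delta/a$ in (11) therefore contributes the remainder in (9).

It remains to evaluate, uniformly in $\lambda$,
$$\int_0^\pi p_\ell\,1_{\{|p_\ell|\rho_\lambda<\varepsilon\}}\,s^\top g\,d\tau,\qquad g=AH\bar x,\qquad \|g\|+\|g'\|\le Cr.$$
For small $\varepsilon$, only disjoint neighborhoods of the zeros contribute. Near a zero $\zeta$, write $\xi=\tau-\zeta$ and $h=\big(\varepsilon/(|\gamma|\rho_\lambda(\zeta))\big)^{1/d}$. Then
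$$|p_\ell|\rho_\lambda=\varepsilon\,(|\xi|/h)^d\,(1+\mathcal O(|\xi|)).$$
Thus the domain of integration lies in $|\xi|\le Ch$ and differs from $\{|\xi|<h\}$ by a set of measure $\mathcal O(h^2)$.

If $\zeta$ is interior, the integrand is $\gamma\xi^ds(\zeta)^\top g(\zeta)+\mathcal O(h^{d+1}r)$. The contribution is $\mathcal O(h^{d+2}r)$ for odd $d$. For even $d$ it is
$$\frac{2\gamma h^{d+1}}{d+1}\,s(\zeta)^\top g(\zeta)+\mathcal O(h^{d+2}r).$$

If $\zeta$ is an endpoint, then $s(\zeta)=0$ and the integrand is $\gamma\xi^{d+1}s'(\zeta)^\top g(\zeta)+\mathcal O(h^{d+2}r)$. The integral is one-sided and equals
$$\frac{\gamma h^{d+2}}{d+2}\,s'(\zeta)^\top g(\zeta)+\mathcal O(h^{d+3}r).$$

Substituting $h$, with $\rho_\lambda(\zeta)=1+\mathcal O(\vartheta)$, yields (9) and (10). ∎

By periodicity, Lemma 1 applies on every interval $[2\pi k,2\pi(k+1)]$.

## 3. Limits on the Decay Rate

### 3.1 Zeros of High Order

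For $J\subset\{1,\dots,n\}$ and $j\in J$, define
$$\chi_j^J=\prod_{i\in J\setminus\{j\}}(m_i^2-m_j^2)^{-1}.$$

**Lemma 2.** *Let $N=|J|\ge2$ and $p=\sum_{j\in J}k_j\sin m_j\tau\not\equiv0$. A point $\zeta$ is a zero of order at least $2N-2$ if and only if there are $\mu_0,\mu_1$ with*
$$k_j\sin m_j\zeta=\mu_0\chi_j^J,\qquad k_jm_j\cos m_j\zeta=\mu_1\chi_j^J,\qquad j\in J.\tag{12}$$
*In that case $p^{(2N-2)}(\zeta)=\mu_0$, $p^{(2N-1)}(\zeta)=\mu_1$, and*
$$k_j^2=(\chi_j^J)^2\big(\mu_0^2+\mu_1^2/m_j^2\big).\tag{13}$$
*No zero has order above $2N-1$. If $N\ge3$, then $\mu_0\mu_1=0$.*

**Proof.** We have
$$p^{(2i)}(\zeta)=\sum_j(-m_j^2)^ik_j\sin m_j\zeta,\qquad p^{(2i+1)}(\zeta)=\sum_j(-m_j^2)^ik_jm_j\cos m_j\zeta.$$
By the formula for divided differences, $\sum_j(-m_j^2)^i\chi_j^J$ equals $0$ for $i\le N-2$ and $1$ for $i=N-1$. The Vandermonde system with $0\le i\le N-2$ has a one-dimensional kernel. This gives (12) and the two derivatives.

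Identity (13) follows from (12). It shows that $(\mu_0,\mu_1)\ne(0,0)$, so the order is at most $2N-1$. Finally, $\mu_0\mu_1\ne0$ would give $\tan m_j\zeta=(\mu_0/\mu_1)m_j$ for all $j\in J$. Lemma 6 in Appendix A rules this out for $N\ge3$. ∎

### 3.2 Existence of a Slow Direction

Call $K$ *simple* if all zeros of its nonzero rows are simple. Diagonal gains are simple.

So is every gain outside a proper algebraic subset of $\mathbb R^{n\times n}$. Indeed, let $m=\max_jm_j$. A multiple zero of $\sum_jk_j\sin m_j\tau$ forces the discriminant of $X^m\sum_jk_j(X^{m_j}-X^{-m_j})$ to vanish. This discriminant is a polynomial in the $k_j$, and it is nonzero for the row $\sin m\tau$.

**Lemma 3.** *Under Assumptions 1 and 2, for every $K$ there is a unit vector $v$ such that*
$$|v^\top\Delta|\le C\varepsilon^\nu r/\omega\qquad\text{whenever }r\ge C_0a,\tag{14}$$
*with $\nu=\nu_n$. If $K$ is simple, one may take $\nu=3$.*

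**Proof.** For $\varepsilon>\varepsilon_0$, Lemma 1(i) gives (14) for every $v$, so assume $\varepsilon\le\varepsilon_0$. If some $p_\ell\equiv0$, take $v=e_\ell$. If $K$ is simple, then $D=1$ and every index is $2$, so (9) gives (14) with $\nu=3$. This includes $n=1$.

Now let $n\ge2$, so that $\nu_n\le3/2$. By (8), all terms of (9) and (10) that contain $\vartheta$ contribute $\mathcal O(\varepsilon^{3/2}r/\omega)$ to $\Delta_\ell$. Call a zero *fast* if its index is below $\nu_n-1$.

**Case 1:** some row $p_\ell$ has no fast zero. Then (9) gives (14) with $v=e_\ell$. This always happens for $n=2$, where orders are at most $3$.

**Case 2:** $n\ge3$ and every row has a fast zero. A fast zero of even order has $d>2n-4$, hence $d=2n-2$. One of odd order has $4n-8<d\le2n-1$, hence $n=3$ and $d=5$. Lemma 2, with $J=\{1,\dots,n\}$, and the condition $\gcd(m_j)=1$ leave two possibilities:

- $\mu_1=0$. Then every $\cos m_j\zeta$ vanishes, so $\zeta=\pi/2$ and all $m_j$ are odd. The order is $2n-2$.
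- $\mu_0=0$. Then every $\sin m_j\zeta$ vanishes, so $\zeta\in\{0,\pi\}$. The order is $2n-1$.

By (13), a row cannot have fast zeros of both kinds. By (12), the location of a fast zero determines the row up to a factor. If some $m_j$ is even, only the locations $0$ and $\pi$ occur. If all $m_j$ are odd, then $p(\pi-\tau)=p(\tau)$, so $0$ and $\pi$ determine the same rows.

In either event the rows lie on at most two lines. Hence $p_j=\lambda p_i$ for some $i\ne j$. The fast zeros of these two rows coincide, are not crossings, and have a common order $d$ and index $\beta$. By (7), their leading terms in (10) cancel in
$$\frac{\Delta_j}{\bar u_j}-\mathrm{sgn}(\lambda)|\lambda|^{-\beta}\,\frac{\Delta_i}{\bar u_i}.$$
What remains is $\mathcal O\big((\varepsilon^{1+\beta+1/d}+\varepsilon^{\nu_n})r/\omega\big)$. For $d=2n-2$, we have $\beta+1/d=1/(n-1)\ge1/(2n-4)$. For $n=3$ and $d=5$, we have $\beta+1/d=3/5>1/2$. Normalizing this linear functional gives $v$. ∎

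### 3.3 Lower Bound on the Convergence Time

**Theorem 1.** *Consider (3) under Assumptions 1 and 2, with any $K$, $A$ and $m_j$. There are $c,C_1>0$ and a unit vector $v$ with the following property. Let $R\ge C_1a$ and $\kappa\ge1$. If the solution with $\tilde\theta(0)=Rv$ satisfies $\|\tilde\theta\|\le\kappa R$ on $[0,T]$ and $\|\tilde\theta(T)\|\le R/2$, then*
$$T\ge\frac c\kappa\Big(\frac{Q^*+R^2}{a}\Big)^{\nu}\tag{15}$$
*with $\nu=\nu_n$. Moreover:*

*(a) if $K$ is simple, (15) holds with $\nu=3$;*

*(b) with $\nu=1$, (15) holds with $c$ and $C_1$ independent of $K$;*

*(c) if $R^2\ge Q^*$, the overshoot hypothesis and the factor $1/\kappa$ can be dropped.*

**Proof.** Take $v$ from Lemma 3. For (b), use Lemma 1(i) instead. We may assume that $T$ is the first time at which $\|\tilde\theta\|=R/2$.

At the start of each period before $T$, we have $R/2\le r\le\kappa R$. Hence $r\ge C_0a$ if $C_1$ is large, and
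$$\varepsilon^\nu r\le C\kappa R\Big(\frac a{Q^*+R^2}\Big)^\nu.\tag{16}$$
The quantity $v^\top\tilde\theta$ falls by at least $R/2$ on $[0,T]$. By (6), the last incomplete period accounts for at most $Ca\le R/4$. There are at most $\omega T/2\pi$ complete periods, so (14) and (16) give
$$\frac R4\le C\,T\kappa R\Big(\frac a{Q^*+R^2}\Big)^\nu.$$
This is (15).

For (c), note that $\varepsilon^\nu r\le Ca^\nu r^{1-2\nu}\le Ca^\nu R^{1-2\nu}$ for every $r\ge R/2$. When $R^2\ge Q^*$, this is (16) without $\kappa$. ∎

Suppose that (2) holds along this solution with a residual term at most $R/8$. Enlarge $C_1$ so that $\|S\|\le R/8$. Applying Theorem 1 with overshoot $2\kappa$ and $T=\ln(4\kappa)/\eta$ gives
$$\eta\le C\kappa\ln(4\kappa)\Big(\frac a{Q^*+R^2}\Big)^{\nu_n}.$$
Fix any $R>0$ and let $a\to0$, with $\omega$ as large as desired. The right-hand side tends to zero. Thus (2) cannot hold, even locally, with $\kappa$ and $\eta>0$ independent of $a$. By (b), retuning $K$ as a function of $a$ does not restore it.

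## 4. Design of Gains Attaining the Limit

### 4.1 Convergence Condition

The *index of a row* $p$ is the smallest index of its zeros. If no crossing attains this minimum, let $b(p)$ be the sum of the drift vectors of the zeros that attain it.

**Lemma 4.** *Let Assumptions 1 and 2 hold. Suppose that all rows are nonzero and have the same index $\beta$, attained at no crossing. Let $B$ have rows $2\bar u_\ell\,b(p_\ell)^\top$. Suppose that there is $P=P^\top>0$ with*
$$PBAH+(BAH)^\top P<0\qquad\text{for all }H\in\mathcal H.\tag{17}$$
*Then there are $c,C,C_2>0$ such that every solution with $R=\|\theta(0)-\theta^*\|>0$ satisfies*
$$\|\theta(t)-\theta^*\|\le CRe^{-\eta t}+C\varrho,\qquad \eta=c\Big(\frac a{Q^*+R^2}\Big)^{\nu},\qquad t\ge0,\tag{18}$$
*with $\nu=1+\beta$. Here $\varrho=a$ if $Q^*\ge C_2a$, and $\varrho=\sqrt a$ otherwise.*

**Proof.** If $r\ge C_2\varrho$, then both $\varepsilon$ and $a/r$ are as small as desired, provided $C_2$ is large. We have $\beta\le2/D$ and $\bar x(\zeta)=x(0)+\mathcal O(a)$. Lemma 1 and (8) therefore give, for some fixed $\iota>0$,
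$$\Delta=\frac{\varepsilon^\nu}{\omega}\Big[BAHx(0)+\mathcal O\big((\varepsilon^\iota+a/r)\,r\big)\Big].$$
By (6), $\|\Delta\|^2\le Ca\|\Delta\|\le Car\varepsilon^\nu/\omega$. For $V(x)=x^\top Px$ and large $C_2$, condition (17) now yields
$$V(x(2\pi))\le e^{-c\varepsilon^\nu/\omega}\,V(x(0))\qquad\text{if }r\ge C_2\varrho.$$
If $r<C_2\varrho$, then (6) gives $V(x(2\pi))\le V_*:=C\varrho^2$.

Hence $V_k=V(x(2\pi k))$ satisfies $V_k\le\max(V_0,V_*)$. If $V_0>V_*$, then $\|x(2\pi k)\|\le CR$, so $\varepsilon\ge ca/(Q^*+R^2)$ in every period. Whether or not $V_0>V_*$, induction gives
$$V_k\le\max\big(V_0e^{-4\pi\eta k/\omega},\,V_*\big),$$
provided the constant in $\eta$ is small. At any time $t$, the vector $\theta(t)-\theta^*$ is within $Ca$ of the next sample $x(2\pi k)$. This proves (18). ∎

To enforce (17), we use a variant of the diagonal scaling of Fisher and Fuller [11].

**Lemma 5.** *Let $N\in\mathbb R^{n\times n}$ have positive leading principal minors, and let $E=\mathrm{diag}(\rho,\rho^2,\dots,\rho^n)$. For small $\rho>0$, there is $P>0$ such that $PENEH$ has positive definite symmetric part for all $H\in\mathcal H$. Also, $-E^2N$ is Hurwitz for small $\rho$.*

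**Proof.** Write $N=L\Lambda U$, with $L$ and $U$ unit lower and upper triangular and $\Lambda>0$ diagonal. The matrices $L_\rho=ELE^{-1}$ and $U_\rho=E^{-1}UE$ tend to $I$ as $\rho\to0$, and $ENE=L_\rho E^2\Lambda U_\rho$. For $P=L_\rho^{-\top}(E^2\Lambda)^{-1}L_\rho^{-1}$, we get
$$PENEH=L_\rho^{-\top}U_\rho H\to H$$
uniformly on $\mathcal H$. The last assertion follows from the case $\mathcal H=\{I\}$, since $E^2N$ is similar to $ENE$. ∎

### 4.2 An Optimal Design in Every Dimension

**Theorem 2.** *For every $n\ge1$, every polytope $\mathcal H$ of positive definite matrices, and all saturation levels, there are $K$, $A$ and frequencies avoiding (4) such that, under Assumptions 1 and 2, estimate (18) holds with $\nu=\nu_n$. For $n\ge3$, $K$ can be taken of rank two.*

**Proof.** It suffices to find frequencies and rows $F_1,\dots,F_n$ of index $\nu_n-1$ whose vectors $b(F_\ell)$ are defined and linearly independent. Indeed, after reordering the $F_\ell$ and changing their signs, the matrix $N$ with rows $b(F_\ell)^\top$ has positive leading principal minors. Take $A=E$ from Lemma 5. By (7), suitable multiples $p_\ell=\lambda_\ell F_\ell$ give $B=-EN$. Then (17) holds and Lemma 4 applies.

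**Case $n=1$.** The row $F_1=\sin\tau$ has index $2$, and $b(F_1)=2/3$.

**Case $n=2$.** Take $(m_1,m_2)=(1,4)$, $u_0=1/\sqrt6$ and
$$F_\pm=\sin4\tau\pm16u_0^3\sin\tau=8\sin\tau\,(\cos\tau\mp u_0)^2(\cos\tau\pm2u_0).$$
Each row has one double zero in $[0,\pi]$, and its other zeros are simple. The index is $1/2$. The vectors $b(F_\pm)$ are nonzero multiples of $(1,\mp16u_0^3)^\top$, so they are independent.

**Case $n\ge3$.** Choose pairwise coprime integers $q_1,\dots,q_n>1$, all congruent to $1$ modulo $4$, and set
$$m_j=\prod_{i\ne j}q_i.$$
These frequencies are odd, and $q_i$ divides every frequency except $m_i$, to which it is coprime. This excludes the nontrivial relations (4). With $J_\ell=\{1,\dots,n\}\setminus\{\ell\}$, define
$$F_\ell(\tau)=\sum_{j\in J_\ell}\chi_j^{J_\ell}\sin m_j\tau.\tag{19}$$

Apply Lemma 2 to $J_\ell$. At a zero of order at least $2n-4$, (13) reads $\mu_0^2+\mu_1^2/m_j^2=1$ for at least two values of $j$. Hence $\mu_1=0$ and $\mu_0=\pm1$. By (12), such zeros are exactly the points where all $\sin m_j\zeta$, $j\in J_\ell$, equal the same value $\mu_0=\pm1$.

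We have $\sin m_j(\pi/2+\xi)=\cos m_j\xi$ and $\gcd\{m_j:j\in J_\ell\}=q_\ell$. These points in $[0,\pi]$ are therefore
$$\zeta_k=\frac\pi2+\frac{k\pi}{q_\ell},\qquad |k|\le\frac{q_\ell-1}2,$$
with $\mu_0=(-1)^k$. Each has order exactly $2n-4$ and leading coefficient $(-1)^k/(2n-4)!$. All other zeros have smaller order and larger index. Thus $F_\ell$ has index $1/(2n-4)$, and $b(F_\ell)$ is a positive multiple of $\sum_k(-1)^ks(\zeta_k)$.

The $j$-th component of this sum is
$$\sum_{|k|\le(q_\ell-1)/2}\cos\Big(\frac{2\pi k}{q_\ell}\cdot\frac{m_j+q_\ell}2\Big).$$
It equals $q_\ell$ if $q_\ell\mid m_j$, and $0$ otherwise. So $b(F_\ell)$ is a positive multiple of $\mathbf 1-e_\ell$, and these vectors are independent.

Finally, the coefficient of $\sin m_j\tau$ in (19) is $(m_\ell^2-m_j^2)\chi_j^{\{1,\dots,n\}}$. This matrix has rank two, and so does $K$. ∎

For $n\ge3$, this gain makes $KH$ singular, so the origin of model (1) is not asymptotically stable. In the actual loop, the saturation itself produces the drift in the remaining $n-2$ directions.

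### 4.3 Gains Satisfying the LMI Conditions

**Theorem 3.** *Let $d$ be even with $2\le d\le n-2$. For any $m_j$, $A$, saturation levels and $H_0>0$, there is a gain $K$ with the following properties on every polytope $\mathcal H$ sufficiently close to $H_0$. It satisfies the LMIs of [1, Lemma 4] for some positive decay rate, and, under Assumptions 1 and 2, estimate (18) holds with $\nu=1+1/d$.*

**Proof.** Let $O_i(\tau)$ be the span of $s(\tau),\dots,s^{(i-1)}(\tau)$. The row $k^\top s$ has a zero of order at least $d$ at $\tau$ exactly when $k\perp O_d(\tau)$. Let $\mathcal U\subset(0,\pi)$ be the cofinite set on which the Wronskian of $s$ is nonzero.

Let $f(\tau)$ be the vector product of $s,\dots,s^{(n-2)}$. Differentiation shows that $(f^{(i)})^\top s^{(j)}$ vanishes for $i+j<n-1$ and equals the Wronskian up to sign for $i+j=n-1$. The components of $f$ are thus linearly independent trigonometric polynomials.

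*Step 1: choice of points.* Consider the pairs $(\tau,\zeta)\in\mathcal U\times[0,\pi]$ with $O_d(\zeta)\subset O_d(\tau)$. For such a pair, the nonzero space $O_d(\zeta)$ is orthogonal to $f(\tau)$. Each $\zeta$ therefore occurs with only finitely many $\tau$. After discarding finitely many $\tau$, we have $\zeta\in\mathcal U$ and $O_d(\zeta)=O_d(\tau)$.

This relation is semialgebraic in $\tan(\tau/2)$ and $\tan(\zeta/2)$, with finite fibers in both directions. After discarding finitely many more $\tau$, it is a finite union of graphs $\zeta=\phi(\tau)$ of analytic local diffeomorphisms. Call the remaining $\tau$ *good*.

We use the classical fact that a projective curve is determined by its osculating spaces. Explicitly, for $2\le i<n$ and $\tau\in\mathcal U$, the space $O_{i-1}(\tau)$ consists of the values $u(\tau)$ of those smooth sections $u$ of $O_i$ for which $u'(\tau)\in O_i(\tau)$. This description is invariant under reparametrization. Descending from $i=d$ gives $s\circ\phi=\mu s$, with $\mu$ nowhere zero.

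Consequently, if a row has a zero of order $d$ at a good $\tau$, it has one of order $d$ at $\phi(\tau)$. Both $s$ and the leading coefficient acquire the sign of $\mu$, so $b(\phi(\tau))$ is a positive multiple of $b(\tau)$.

*Step 2: choice of rows.* Fix a good $\tau$. The space $O_d(\tau)^\perp$ has dimension at least two. Outside the finitely many zeros of the Wronskian of two independent rows from this space, a double zero at $\zeta$ imposes two independent conditions on $k$. As $\zeta$ varies, these conditions exclude a null set of $k$. At each of the finitely many other $\zeta$, a zero of order at least $d$ imposes a nontrivial condition unless $O_d(\zeta)\subset O_d(\tau)$.

Hence, for almost every $k\in O_d(\tau)^\perp$, the row $p=k^\top s$ has index $1/d$, and $b(p)$ is a positive multiple of $\mathrm{sgn}(p^{(d)}(\tau))\,s(\tau)$.

*Step 3: signs and scaling.* Choose good points $\tau_1,\dots,\tau_n$ such that:

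- the matrix with rows $f(\tau_\ell)^\top AH_0$ has nonzero leading principal minors;
- the matrix with rows $s(\tau_\ell)^\top AH_0$ has nonzero trailing principal minors.

This is possible because, by linear independence, each minor is a nonzero analytic function of the points.

Take $p_\ell=k_\ell^\top s$ as in Step 2, with $k_\ell$ close to $\pm f(\tau_\ell)$. Since $f(\tau_\ell)\perp s^{(d)}(\tau_\ell)$, the sign of $p_\ell^{(d)}(\tau_\ell)$ can be chosen independently of the sign $\pm$. We can therefore make the leading principal minors of $-KH_0$ and the trailing principal minors of $-BAH_0$ all positive.

Now multiply $p_\ell$ by $\rho^{2\ell}$. By (7), row $\ell$ of $B$ is multiplied by $\rho^{-2\ell/d}$. Apply Lemma 5 twice, once with the order of the indices reversed. For small $\rho$, both $KH_0$ and $BAH_0$ are Hurwitz. Thus (17) holds near $H_0$, and Lemma 4 gives (18).

*Step 4: the LMIs.* In the notation of [1, Lemma 4], take $X=W>0$ with $H_0KW+WK^\top H_0<0$, and set $Z=KW$, $Y=0$, $\widetilde\Upsilon=\epsilon I$. Scale $W$ so that $K_{(\ell)}WK_{(\ell)}^\top\le\bar u_\ell^2$, which is the saturation condition there. The remaining condition is
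$$\begin{bmatrix}HKW+WK^\top H+2\eta W&\star&\star\\ \epsilon HKW&-2\epsilon W&\star\\ -\epsilon H&-\epsilon^2H&-2\epsilon I\end{bmatrix}<0.$$
By a Schur complement, it holds for $H$ near $H_0$ and small $\epsilon,\eta>0$. ∎

For $n\ge4$ and small polytopes, Theorems 1 and 3 place the best exponent among LMI-certified gains between $1+1/(2n-4)$ and $1+1/(n-3)$.

## 5. Examples

Both examples are closed-form calculations.

### 5.1 Example 1: A Scalar Gain

Let $n=1$, $A=1$ and $K=-k<0$. By (9) and (10), the leading term of the relative decrease of the error per unit time is
$$\frac{H\bar u^3a^3}{6\pi k^2Y^3}.$$
Model (1) predicts the local rate $kH$. Doubling $k$ doubles the predicted rate, but divides this leading term by four. For $H=5$, $k=0.5$, $\bar u=2$, $a=0.1$ and $Y=5$, the predicted rate is $2.5$, while the leading term is about $6.8\times10^{-5}$.

### 5.2 Example 2: An Optimal Gain for Three Inputs

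Take $(q_1,q_2,q_3)=(5,9,13)$, so that $(m_1,m_2,m_3)=(117,65,45)$. Let $A=I$ and let the saturation levels be equal. Choose the rows to be a common positive multiple of $-81F_2$, $-169F_3$ and $-25F_1$. This gives
$$K=k\begin{bmatrix}1/18&0&-1/18\\1/7&-1/7&0\\0&1/11&-1/11\end{bmatrix},\qquad B=-k'\begin{bmatrix}1&0&1\\1&1&0\\0&1&1\end{bmatrix},$$
with $k,k'>0$. Since $B+B^\top<0$, Lemma 4 applies to each $H>0$ with $P=H$.

Although $K\mathbf 1=0$, this loop halves any large error $R$ in time $\mathcal O(R^3)$. By Theorem 1, no gain and no frequencies give a better worst-case order, and every diagonal gain needs at least order $R^6$.

## 6. Conclusion

For nonnegative strictly convex quadratic maps, the best decay rate of the gradient-saturated loop (3) with a fixed gain has order $(a/(Q^*+R^2))^{\nu_n}$ outside the residual set. The amplitude-independent rate of model (1) is unattainable. The non-diagonal gains advocated in [1] nevertheless bring a large benefit, lowering the exponent from at least $3$ to $1+1/(2n-4)$ for $n\ge3$. This improvement in the exponent requires exact tuning, because generic gains are simple.

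Two questions remain open. One is the exact exponent among LMI-certified gains in general dimension. The other is the corresponding limit when washout or low-pass filters precede the saturation, a case that these results do not cover.

## Appendix A. A Tangent Equation with Three Frequencies

The case $m_1=1$ of the next lemma is a question raised by Gutkin in connection with billiards and floating bodies [12]. Cyr [13] showed that $\tan m\zeta=m\tan\zeta$ has no nontrivial solution that is a rational multiple of $\pi$. We need arbitrary triples of frequencies and give a direct proof.

**Lemma 6.** *Let $m_1<m_2<m_3$ be positive integers. There are no real $\zeta$ and $\gamma\ne0$ such that $\tan m_j\zeta=\gamma m_j$ for $j=1,2,3$.*

**Proof.** Suppose otherwise. After rescaling $\zeta$ and $\gamma$, assume $\gcd(m_1,m_2,m_3)=1$. With $z=e^{2\mathrm i\zeta}$ and $w=\mathrm i\gamma$,
$$z_j:=z^{m_j}=\frac{1+wm_j}{1-wm_j}.\tag{20}$$
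Consequently,
$$\frac{z_j-z_i}{z_iz_j-1}=\frac{m_j-m_i}{m_j+m_i},\qquad i<j.\tag{21}$$

Write $m_1=ge$ and $m_2=gf$, where $g=\gcd(m_1,m_2)$. By (21), $z^g\ne1$ is a root of
$$(f-e)(X^{e+f}-1)-(f+e)(X^f-X^e),$$
which has a triple root at $1$. By (20), $\mathbb Q(z_j)=\mathbb Q(w)$ for each $j$. Since $\gcd(m_1,m_2,m_3)=1$, this field also equals $\mathbb Q(z)$ and $\mathbb Q(z^g)$. Call it $\mathbb F$. Its degree is at most $e+f-3$.

*Step 1: every conjugate of $z$ has modulus one.* Embed $\mathbb F$ in $\mathbb C$ in any way, keeping the names $z$ and $w$. By (20), the function
$$h(u)=\ln|1+wu|-\ln|1-wu|-u\ln|z|$$
vanishes at $0,m_1,m_2,m_3$. Its derivative is
$$h'(u)=\mathrm{Re}\frac{2w}{1-w^2u^2}-\ln|z|.$$
If $w$ is real, then $h$ is smooth on at least two of the three intervals between these zeros, whereas $h'$ has at most one positive zero. This contradicts Rolle's theorem.

So $w$ is not real, and $h'$ has three positive zeros. But $|1-w^2u^2|^2h'(u)$ is a polynomial of degree at most two in $u^2$. Hence $h'\equiv0$, and letting $u\to\infty$ gives $|z|=1$.

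*Step 2: $z$ is not an algebraic integer.* Otherwise $z$ is a root of unity, by Step 1 and Kronecker's theorem. Roots of unity that generate the same field have at most two possible orders. Thus $z_i$ and $z_j$ are conjugate for some $i\ne j$. Then $wm_i=(z_i-1)/(z_i+1)$ and $wm_j$ are conjugate and have equal norms. This forces $m_i=m_j$, a contradiction.

*Step 3: the frequencies are far apart.* By Step 2, there is a valuation $v$ on $\mathbb F$, extending the $p$-adic valuation for some prime $p$, with $v(z)=-\lambda<0$. By (21),
$$v\Big(\frac{m_j-m_i}{m_j+m_i}\Big)=m_i\lambda,\qquad i<j.$$
So $m_1\lambda$ and $m_2\lambda$ are integers, and $g\lambda$ is a positive integer. It follows that $p^e\mid f-e$ and $p^f\mid m_3-m_2$. With $L=m_3-m_1$, we obtain
$$f\ge e+2^e\ge3e,\qquad L\ge2^f,\qquad 2m_3\le3L.\tag{22}$$

*Step 4: the frequencies cannot be that far apart.* Write $(z)=\mathfrak a\mathfrak b^{-1}$ with coprime integral ideals. By Step 2, $\mathfrak b$ has norm at least $2$. With $L'=m_3+m_1$, (21) gives
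$$z_3\,(L'-Lz_1)=L'z_1-L.$$
The ideals $(L'-Lz_1)\mathfrak b^{m_1}$ and $(L'z_1-L)\mathfrak b^{m_1}$ are integral and nonzero. Hence $\mathfrak b^{m_3}$ divides the first of them. By Step 1, every conjugate of $L'-Lz_1$ has modulus at most $2m_3$. Taking norms and using (22),
$$2^L\le(2m_3)^{e+f-3}\le(3L)^{4f/3-3}.$$
The function $L/\log_2(3L)$ is increasing for $L\ge1$, and $L\ge2^f$. Therefore
$$2^f\le(f+2)(4f/3-3).$$
This fails for $f=3$, where $8>5$, and for $f=4$, where $16>14$. From $f=4$ on, the right-hand side less than doubles at each step, so it fails for all $f\ge3$. This contradicts (22). ∎
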